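# The Exact Price of Flipping in Chance-Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance-constrained Markov decision process (CCMDP) requires that, from every safe state, the next $T$ steps be safe with probability at least $1-\alpha$. Shen et al. proposed solving such problems with a *flipping-based policy*, which randomizes between two actions in each state. This paper determines what flipping guarantees and what it takes to do better. In every Borel model, any feasible stationary policy can be replaced by a flipping-based policy that loses no reward and has safety $(1-\alpha)^2$. No fixed number of actions per state gives a better guarantee for all horizons. Bounded randomization therefore costs a factor of two in risk as $\alpha\to0$. In contrast, $O(\varepsilon^{-1}\log^2(2T/\varepsilon))$ actions per state keep the reward and raise the risk to at most $(1+\varepsilon)\alpha$, regardless of the state and action spaces. We also find the exact polynomial-time thresholds for finite models, assuming $\mathsf P\neq\mathsf{NP}$. The best attainable safety guarantee is $(1-\alpha)^2$ without a reward requirement and $(1-\alpha)^T$ if the optimal reward must be matched. Policies with at most two actions per state attain both thresholds.

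## 1 Introduction

A controller that runs indefinitely under noise usually cannot remain safe forever. A workable requirement is that, wherever the system currently is, failure in the next $T$ steps has probability at most $\alpha$. Shen, Jiang, Wachi, Hashimoto and Gros [1] study stationary policies under this requirement and ask how such policies should randomize. Their Theorem 2 asserts that a state-dependent coin flip between two actions is optimal.

The difficulty is that there is one constraint for every state, and these constraints overlap. A state reached after $i$ steps must control its own $T$-step risk, and also its $(T-i)$-step risk on behalf of the state where the trajectory began. We show that this overlap makes exact optimality of flipping false. We then show that flipping is the best possible approximation in several precise senses.

**Related work.** With finitely many expected-cost constraints at a given initial distribution, the randomization needed is bounded in terms of the number of constraints [2, 3, 4]. These bounds are uninformative when every state carries a constraint. Joint chance constraints on a trajectory launched from a given initial condition have been treated by dynamic programming and duality [5, 6]. Lu and Yi [7] give learning guarantees for chance constraints at an initial distribution, with a planning oracle in their model-based result.

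The constraint of [1] is a particular global window PCTL formula in the sense of Bordais et al. [8]. They study exact synthesis for general formulas, which is NP-complete for deterministic stationary policies and in PSPACE for randomized ones. We know of no earlier approximation threshold for this constraint, in either support size or running time.

Our sparsification uses two existing ideas. The first is the promotion of mass through scales of bounded capacity, from the q-digest quantile summary [9]. The second is local polynomial expansion of a smooth kernel, as in the fast Gauss transform [10]. Our lower bounds descend a tree of thresholds, in the spirit of Littlestone's mistake trees [11].

**Contributions.** Table 1 lists the results. The central ones are Theorems 2 and 3. Together they show that beating a coin requires unboundedly many actions per state, but only polylogarithmically many in the horizon.

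| Output policy | Reward | Safety guarantee | Limit |
|---|---|---|---|
| Two actions per state | preserved | $(1-\alpha)^2$ (Thm. 1) | best for any fixed number of actions (Thm. 2) |
| $O(\varepsilon^{-1}\log^2(2T/\varepsilon))$ actions | preserved | $1-(1+\varepsilon)\alpha$ (Thm. 3) | growth with $T$ is necessary (Thm. 2) |
| Computed in polynomial time | not required | $(1-\alpha)^2$ | NP-hard to improve (Thm. 4) |
| Computed in polynomial time | optimal | $(1-\alpha)^T$ | NP-hard to improve (Thm. 5) |

*Table 1: Guarantees relative to stationary policies with safety $1-\alpha$.*

## 2 Preliminaries: Markov Decision Process

The state and action spaces $\mathcal S,\mathcal A$ are standard Borel. The transition kernel $\mathcal T$ is Borel, the reward $r$ is bounded and Borel, and $\gamma\in(0,1)$ is the discount factor. No continuity or compactness is assumed.

As in [1], a *policy* is always stationary: it is a Borel kernel $\pi(\mathrm da|s)$. Its discounted value and action-value functions are $V^\pi$ and $Q^\pi$. A policy is *$k$-point* if it has the form $\sum_{i=1}^k w_i(s)\delta_{a_i(s)}$ with Borel $w_i,a_i$. Deterministic policies are 1-point, and flipping-based policies are 2-point. We write $[n]=\{1,\dots,n\}$.

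Let $\mathbb S\subseteq\mathcal S$ be a Borel safe set and let $\tau=\min\{i\ge1:s_i\notin\mathbb S\}$. Define
$$
q_t^\pi(s)=\mathsf{Pr}^\pi_s\{\tau\le t\}\quad(s\in\mathbb S),\qquad \mathsf{safe}(\pi)=\inf_{s\in\mathbb S}\bigl(1-q_T^\pi(s)\bigr).
$$
For $\alpha\in(0,1)$, the feasible set is $\Pi_\alpha=\{\pi:\mathsf{safe}(\pi)\ge1-\alpha\}$. The problem of [1] is
$$
V^\star_\alpha(s)=\sup_{\pi\in\Pi_\alpha}V^\pi(s).\tag{CCRL}
$$

For $s\in\mathbb S$, put
$$
c(s,a)=\mathcal T(\mathcal S\setminus\mathbb S\,|\,s,a),\qquad P_af(s)=\int_{\mathbb S}f(s')\,\mathcal T(\mathrm ds'|s,a).
$$
Let $c_\pi,P_\pi$ be their averages under $\pi(\cdot|s)$. Then $q_0^\pi=0$ and
$$
q^\pi_{t+1}=c_\pi+P_\pi q_t^\pi,\qquad 1-q_t^\pi=P_\pi^t1.\tag{1}
$$

## 3 Finitely Supported Policies with Chance Constraints

### 3.1 The Guarantee of Flipping-based Policy

**Theorem 1.** *For every $\pi\in\Pi_\alpha$ there is a flipping-based policy $\sigma$ with $V^\sigma\ge V^\pi$ on $\mathcal S$ and $\mathsf{safe}(\sigma)\ge(1-\alpha)^2$.*

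The proof averages the survival probabilities over all horizons below $T$, following the standard passage from a multi-step drift condition to a one-step condition. This leaves one linear constraint in each state, which two actions can satisfy. Appendix B has the details.

Theorem 1 allows the risk to grow from $\alpha$ to $(2-\alpha)\alpha$. One might expect the factor to approach one as more actions are allowed. It does not improve at all.

**Theorem 2.** *For every integer $k\ge1$ and $\eta\in(0,1)$, there is $T_0$ with $\log\log\log T_0=O(k/\eta^2)$ such that the following holds. For all $T\ge T_0$ and $\alpha\in(0,1)$, there is a finite CCMDP in which $\Pi_\alpha\ne\emptyset$, but every $k$-point policy $\sigma$ satisfies*
$$
\mathsf{safe}(\sigma)<(1-\alpha)^2+\eta\alpha .
$$

In the construction, a trajectory meets two hazards. A feasible policy keeps them more than a window apart, except with small probability. Each action occasionally takes a shortcut between the hazards. Any distribution on $k$ actions overuses some shortcut by a large factor, although by a tiny absolute amount. A tree of time scales aligns these tiny errors at a common deadline, until both hazards almost always fall in one window. The proof is in Appendix C.

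**Remark 1.** With $k=2$ and $\eta<1-\alpha$, the problem is feasible but no flipping-based policy is. Finite models satisfy Assumptions 1 and 2 of [1]. Indeed, take a constraint function with values $\pm1$, and noise with a density on finitely many disjoint closed intervals, each selecting a transition map. Thus Theorem 2 of [1] fails as stated. The gap is in the proof of its Theorem 1, which changes the action distribution at one state without checking the constraints of the states that lead to it. The issue does not arise for $T=1$. It also does not affect the mixing of two whole policies under a single constraint in Theorem 6 of [1].

### 3.2 Removing the Factor of Two

Applying Carathéodory's theorem directly to (1) uses a number of actions linear in $T$. An arbitrarily small relative tolerance makes the dependence polylogarithmic.

**Theorem 3.** *Let $\pi\in\Pi_\alpha$, $\varepsilon\in(0,1]$ and $d=\lceil\log_2(36T/\varepsilon)\rceil$. There is a $k$-point policy $\sigma$, with $k\le6500\,d^2/\varepsilon$, such that $V^\sigma\ge V^\pi$ on $\mathcal S$ and*
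$$
|q_t^\sigma(s)-q_t^\pi(s)|\le\varepsilon\alpha\qquad\text{for all }s\in\mathbb S,\ t\in[T].\tag{2}
$$
*In particular, $\mathsf{safe}(\sigma)\ge1-(1+\varepsilon)\alpha$.*

The bound is independent of $\mathcal S$, $\mathcal A$, $\alpha$ and $\gamma$. Approximating each state separately does not directly give it, because the errors can add up over $T$ steps.

Instead, we assign a time resolution to each part of the failure-time distribution. Resolution only becomes coarser as we move backward along a trajectory, so the cost of blurring is paid once. Each resolution carries little mass near any deadline, and each state needs few cells to describe its distribution. A stationary policy has no clock to which a fixed time grid could be attached. We therefore average over all grid offsets and blur with an analytic function. Matching $d$ moments in each cell then leaves an error of order $\alpha2^{-d}$ per step. Appendix D gives the proof.

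**Remark 2.** The factor $1/\varepsilon$ is necessary for (2). Let $T>2k$, and consider a state with $2k$ actions. Action $b$ leads after $b$ steps to a single hazard of size $\alpha$. Under the uniform policy, each possible failure time has probability $\alpha/(2k)$. Under a $k$-point policy, one has probability at least $\alpha/k$. Hence (2) forces $k\ge1/(4\varepsilon)$.

## 4 Computation of Flipping-based Policy

In this section the model is finite, its data are rational, and $T$ is written in unary. The hardness results allow the output policy to randomize over any number of actions.

### 4.1 Finding a Safe Policy

**Algorithm 1** (one-step safety certificate)

1. Set $\lambda=(1-\alpha)^{1/T}$, $\kappa=1-\alpha/(2T^2)$, and $u\equiv1$ on $\mathbb S$.
2. While some $s\in\mathbb S$ satisfies $\max_aP_au(s)<\kappa\lambda u(s)$, replace $u(s)$ by $\kappa u(s)$. If $u(s)<1-\alpha$, report infeasibility and stop.
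3. Return a deterministic policy that maximizes $P_au(s)$ in each safe state.

**Theorem 4.**

*(a) Algorithm 1 runs in polynomial time. If $\Pi_\alpha\neq\emptyset$, it returns a deterministic policy with safety at least $(1-\alpha)^2$.*

*(b) For every rational $\eta\in(0,1)$ there is $T_0$ with the following property. For every fixed $T\ge T_0$ and rational $\alpha\in(0,1-\eta)$, it is NP-hard to distinguish between:*

- *some deterministic policy has safety at least $1-\alpha$;*
- *every policy has safety below $(1-\alpha)^2+\eta\alpha$.*

Part (a) searches for the certificate behind Theorem 1. Part (b) applies the amplification behind Theorem 2 to hypergraph coloring. Both are proved in Appendix E.

### 4.2 Matching the Optimal Reward

Theorem 1 starts from a good policy. Without one, the reward can be matched efficiently only at a much larger cost in safety.

**Theorem 5.**

*(a) If $\Pi_\alpha\ne\emptyset$, one can compute in polynomial time a flipping-based policy $\sigma$ with $V^\sigma\ge V_\alpha^\star$ on $\mathcal S$ and $\mathsf{safe}(\sigma)\ge(1-\alpha)^T$.*

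*(b) Fix $T\ge2$ and rational $\alpha,\gamma,\eta\in(0,1)$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm, given a feasible model and a state $s_0$, always returns a policy $\sigma$ with*
$$
V^\sigma(s_0)\ge V^\star_\alpha(s_0),\qquad\mathsf{safe}(\sigma)\ge(1-\alpha)^T+\eta .
$$

The algorithm enforces only the one-step constraint. In the reduction, an unsatisfiable formula forces every high-reward policy to take $T$ risky steps in succession from some state. Appendix F contains the proof.

## 5 Conclusions

A coin flip keeps the reward of a feasible policy and at worst squares its safety probability. Uniformly over horizons, no bounded amount of randomization does better, and neither does a polynomial-time algorithm unless $\mathsf P=\mathsf{NP}$. With polylogarithmically many actions, a policy can keep the reward and approximate the whole failure-time distribution up to the horizon, from every safe state at once.

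# Appendix

## A Limitations

The thresholds $(1-\alpha)^2$ and $(1-\alpha)^T$ are exact, but we do not determine the growth rate of the support size. For fixed $\varepsilon<1-\alpha$, the number of actions needed for risk $(1+\varepsilon)\alpha$ lies between $\Omega(\log\log\log T)$ and $O(\log^2T)$.

Theorems 2 and 4(b) use very long horizons, and the constant in Theorem 3 is not optimized. Theorem 5(b) concerns matching the optimal reward and does not exclude better safety at a constant fraction of it. All results concern stationary policies. The lower bounds are worst-case statements and do not conflict with the experiments in [1].

## B Proof of Theorem 1

We need a version of Carathéodory's theorem that holds at every state and produces a Borel policy.

**Proposition 1.** *Let $\pi$ be a policy and let $g:\mathcal S\times\mathcal A\to\mathbb R^n$ be bounded and Borel. There is an $(n+1)$-point policy $\sigma$ with $V^\sigma\ge V^\pi$ and*
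$$
\int g(s,a)\,\sigma(\mathrm da|s)=\int g(s,a)\,\pi(\mathrm da|s)\qquad\text{for all }s.
$$

*Proof.* Denote the right side by $\bar g(s)$. Call a finite set $I\subset\mathbb N$ *good* for $(s,(a_i))\in\mathcal S\times\mathcal A^{\mathbb N}$ if:

- the points $g(s,a_i)$, $i\in I$, are affinely independent;
- $\bar g(s)$ is a convex combination of them;
- the unique weights satisfy $\sum_{i\in I}w_iQ^\pi(s,a_i)\ge V^\pi(s)$.

A good set has at most $n+1$ elements. For each $I$, goodness is a Borel condition and the weights are Borel functions.

Fix $s$ and draw the $a_i$ independently from $\pi(\cdot|s)$. Let $K$ be the compact support of the law of $(g(s,a),Q^\pi(s,a))$. The mean $(\bar g(s),V^\pi(s))$ lies in the relative interior of $\operatorname{conv}K$. Otherwise, a supporting hyperplane through the mean would carry the whole law without containing $K$.

Almost surely the samples form a dense subset of $K$. Their convex hull then has closure $\operatorname{conv}K$, so it contains the relative interior of $\operatorname{conv}K$. Thus the mean is a convex combination of finitely many samples. Among probability vectors on those samples with $g$-mean $\bar g(s)$, maximize the $Q^\pi$-mean. The support of an optimal vertex of this linear program is good.

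We now use the Blackwell–Ryll-Nardzewski theorem [12, Corollary 18.7]. It states that if $E$ is a Borel subset of a product of standard Borel spaces, and a Borel probability kernel gives positive measure to every section $E_s$, then $E$ contains the graph of a Borel map. Apply it to the pairs $(s,(a_i))$ that admit a good set, with kernel $\pi(\cdot|s)^{\otimes\mathbb N}$. Define $\sigma$ using the first good set in a fixed enumeration.

Finally, $\int Q^\pi(s,a)\sigma(\mathrm da|s)\ge V^\pi(s)$ for all $s$. Iterating the monotone, contractive Bellman operator of $\sigma$ gives $V^\sigma\ge V^\pi$. ∎

**Proposition 2.** *Let $\pi\in\Pi_\alpha$, $\beta=1-\alpha$ and $\lambda=\beta^{1/T}$. There is a Borel function $h$ on $\mathbb S$ with*
$$
\beta(1+\alpha/T)\le h\le1,\qquad P_\pi h\ge\lambda h .
$$

*Proof.* Put $p_t=1-q_t^\pi$, so that $\beta\le p_t\le1$ for $t\le T$. Let
$$
Z=\sum_{t=0}^{T-1}\lambda^{-t},\qquad h=\frac1Z\sum_{t=0}^{T-1}\lambda^{-t}p_t .
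$$
Since $p_0=1$ and $Z\le T/\beta$, we have $1\ge h\ge\beta+\alpha/Z\ge\beta(1+\alpha/T)$. Since $P_\pi p_t=p_{t+1}$,
$$
P_\pi h=\lambda h+\frac\lambda Z\left(\frac{p_T}{\beta}-1\right)\ge\lambda h.\qquad∎
$$

*Proof of Theorem 1.* Apply Proposition 1 with $g(s,a)=P_ah(s)$ on $\mathbb S$ and $g=0$ elsewhere. The resulting 2-point policy has $V^\sigma\ge V^\pi$ and $P_\sigma h\ge\lambda h$. By (1),
$$
1-q_T^\sigma=P_\sigma^T1\ge P_\sigma^Th\ge\beta h\ge\beta^2.\qquad∎
$$

## C Proof of Theorem 2

We first prove an amplification result, which is used again in Appendix E.

A *gadget* consists of a finite set $U$ of ports, finitely many inner states, and exits $1,\dots,n,\infty$. From a port, every action leads in one step to a possibly random inner state. From an inner state, every action leads in one step to a possibly random exit.

Each port $u$ has a type $\mathrm{ty}(u)\in[n]$. A run from $u$ *fires* if its exit $b$ satisfies $b\le\mathrm{ty}(u)$. Let $f_\sigma(u)$ be the firing probability under a policy $\sigma$ on the gadget. When states have different numbers of actions, we duplicate actions to obtain a common action set.

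**Proposition 3.** *Fix $n\ge1$, $w\in(0,1]$ and $\eta\in(0,1)$, and set*
$$
H=\lceil w^{-1}\ln(2/\eta)\rceil,\quad K=(n+1)^H,\quad M=2^K+2,\quad T_0=HM+1 .
$$
*For every gadget, $T\ge T_0$ and $\alpha\in(0,1)$, there is a finite CCMDP, all of whose decisions occur in copies of the gadget, such that:*

*(a) if a gadget policy has $f(u)\le\eta^2w/4$ at every port, then using it in every copy gives a policy in $\Pi_\alpha$;*

*(b) if every copy has a port with $f_\sigma(u)\ge w$, then $\mathsf{safe}(\sigma)<(1-\alpha)^2+\eta\alpha$.*

*For fixed $n,T$ and fixed rational $w,\eta,\alpha$, the construction takes polynomial time.*

*Proof.* **States.** There is one unsafe state and one safe sink, both absorbing. A hazard state $z$ moves to the unsafe state with probability $\alpha$ and to the sink otherwise. All other states are safe, and rewards are zero.

For each word $\omega=u_1\cdots u_i$ over $U$ with $0\le i<H$, take a copy $G_\omega$ of the gadget. Every exit of $G_{\omega u}$ leads, along a deterministic corridor of safe states, to port $u$ of $G_\omega$. The exits of the root copy $G_\emptyset$ lead in the same way to $z$. For each word $\omega$ of length $H$, add a *test state* $o_\omega$.

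**Corridor lengths.** For $\omega=u_1\cdots u_i$ with $i<H$ and $b\in[n]$, let $\nu(\omega,b)$ be the integer whose $H$ digits in base $n+1$ are
$$
\mathrm{ty}(u_1),\dots,\mathrm{ty}(u_i),\ b,\ 0,\dots,0 .
$$
Then $1\le\nu(\omega,b)<K$. Define the *saving* $\Delta(\omega,b)=2^{K-\nu(\omega,b)}$, and put $\Delta(\omega,\infty)=0$. Give the corridor from exit $b$ of $G_\omega$ length $2^K-\Delta(\omega,b)\ge1$. Passing from a port of $G_\omega$ through this exit to the next port, or to $z$, takes $M-\Delta(\omega,b)$ steps.

For $\omega=u_1\cdots u_H$, let $\nu(\omega)$ have digits $\mathrm{ty}(u_1),\dots,\mathrm{ty}(u_H)$, and put $y_\omega=2^{K-\nu(\omega)}$. Write $\beta=1-\alpha$ and $x=\alpha\eta/2$. The test state $o_\omega$ survives its first transition with probability $\beta/(1-x)$ and otherwise fails. On survival, it follows a corridor that reaches port $u_H$ of $G_{u_1\cdots u_{H-1}}$ at time $T-T_0+y_\omega$.

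**Safety of a policy.** From a safe state other than a test state, the only hazard is $z$, which is visited at most once. The risk from such a state is at most $\alpha$.

Now start at $o_\omega$ and condition on surviving the first step. The run enters $G_{u_1\cdots u_{i-1}}$ through port $u_i$, for $i=H,\dots,1$. Each copy is visited once, through a predetermined port. Under a stationary policy the exits $b_i$ are therefore independent. Let $f_i$ be the corresponding firing probabilities, and let $Y$ be the sum of the savings.

The run reaches $z$ at time $T-1+y_\omega-Y$. A failure at $z$ thus occurs by time $T$ exactly when $Y\ge y_\omega$. Comparing digits gives
$$
\Delta(u_1\cdots u_{i-1},b_i)\ge y_\omega\iff b_i\le\mathrm{ty}(u_i).
$$
The nonzero savings along the run are distinct powers of two, because the corresponding values of $\nu$ have different numbers of nonzero digits. Distinct powers of two below $y_\omega$ sum to less than $y_\omega$. So $Y\ge y_\omega$ exactly when at least one port fires, and
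$$
1-q_T(o_\omega)=\frac{\beta}{1-x}\Bigl(1-\alpha\Bigl[1-\prod_{i=1}^H(1-f_i)\Bigr]\Bigr).\tag{3}
$$

**Part (a).** We have $Hw\le1+\ln(2/\eta)\le2/\eta$. The square bracket in (3) is at most $\sum_if_i\le\eta/2$. Hence (3) is at least $\beta$.

**Part (b).** Choose a port $u_1$ of $G_\emptyset$ with firing probability at least $w$. Then choose such a port $u_2$ of $G_{u_1}$, and continue up to $u_H$. For this word, $\prod_i(1-f_i)<e^{-wH}\le\eta/2$. Hence (3) is less than
$$
\frac{\beta(\beta+x)}{1-x}=\beta^2+\frac{\beta(1+\beta)x}{1-x}\le\beta^2+2x,
$$
where we used $\beta\le1-x$.

There are at most $(H+1)|U|^H$ copies and test states, and every corridor has length at most $T$. This gives the running time. ∎

*Proof of Theorem 2.* Take $n=\lceil8k/\eta^2\rceil$ and $w=2^{1-n}/k$. The gadget has one port of each type $j\in[n]$ and two inner states. One is idle and always takes exit $\infty$. The other, $v$, is the only decision state.

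Port $j$ moves to $v$ with probability $2^{1-j}$, and otherwise to the idle state. At $v$, action $b\in[n]$ takes exit $b$ with probability $2^{b-n}$, and otherwise exit $\infty$. Thus
$$
f_\sigma(j)=2^{1-j}\sum_{b\le j}\sigma(b|v)\,2^{b-n}.
$$
For the uniform policy, this is less than $2^{2-n}/n=2kw/n\le\eta^2w/4$ for every $j$. By Proposition 3(a), $\Pi_\alpha\ne\emptyset$.

In each copy, a $k$-point policy has $\sigma(j|v)\ge1/k$ for some $j$, and then $f_\sigma(j)\ge w$. Proposition 3(b) gives the safety bound. Finally, $H=2^{O(n)}$, so $\log\log\log T_0=O(n)$. ∎

## D Proof of Theorem 3

Set $X=2T$ and $\delta=\varepsilon\alpha/(90d)$. Let $L$ be the largest nonnegative integer with $2^L\le T/d$, or $L=0$ if $T<d$. Then $L\le d$ and $X/2^L<4d$.

For $s\in\mathbb S$ and $x\in[X]$, let $m(s,x)=\mathsf{Pr}^\pi_s\{\tau=x\}$. Functions of $(s,x)$ are extended by zero for $x\notin[X]$, and $f(s,I)$ means $\sum_{x\in I}f(s,x)$. Feasibility and the Markov property at time $T$ give
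$$
m(s,[X])\le2\alpha.\tag{4}
$$
Define $(\mathsf Pf)(s,x)=P_\pi f(\cdot,x-1)(s)$ for $x\in[X]$. Then $\mathsf Pm\le m$, with equality for $2\le x\le X$.

We begin by splitting $m$ into levels, where level $j$ has time resolution $2^j$.

**Proposition 4.** *There are nonnegative Borel functions $m_0,\dots,m_L$ with sum $m$ such that, writing $A_j=\sum_{i\ge j}m_i$:*

*(i) $\mathsf PA_j\le A_j$ for every $j$;*

*(ii) for $j\ge1$, $m_j(s,I)\le2\delta$ for every interval $I$ of $2^j$ integers;*

*(iii) for $j\ge1$, if $m_{j-1}(s,x)>0$, then $m_j(s,\{x':|x'-x|<2^{j+1}\})\ge\delta/4$.*

*Proof.* We construct the levels downward, starting from $A_{L+1}=0$. Let $j\ge1$, and suppose $A=A_{j+1}$ satisfies $0\le A\le m$ and $\mathsf PA\le A$. Put $R=m-A$ and $\ell=2^j$. For each integer $b$, define the window $I_b=\{b-\ell+1,\dots,b\}$.

We define functions $D_b$, supported on $I_b$, such that
$$
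0\le D_b\le R,\qquad D_b(s,I_b)=\min\{\delta,R(s,I_b)\}.\tag{5}
$$
Set $D_b=0$ for $b\le0$. Given $D_{b-1}$, let
$$
E_b=\mathbf 1_{I_b}\bigl(\mathsf P(A+D_{b-1})-A\bigr)^+ .
$$
Since $A+D_{b-1}\le m$ and $\mathsf Pm\le m$, we have $E_b\le R$. Since $\mathsf PA\le A$, we also have $E_b\le\mathsf PD_{b-1}$, and so $E_b(s,I_b)\le\delta$. Set
$$
D_b=E_b+\theta_b(s)\,\mathbf 1_{I_b}(R-E_b),
$$
where $\theta_b(s)$ is the largest number in $[0,1]$ for which $D_b(s,I_b)\le\delta$. This function is Borel and satisfies (5). Moreover,
$$
A+D_b\ge\mathsf P(A+D_{b-1})\quad\text{on }I_b.\tag{6}
$$

Define $m_j=\ell^{-1}\sum_bD_b$. Each $x$ lies in exactly $\ell$ windows, so $m_j\le R$. After the last step, put $m_0=m-A_1$.

For (i) with $j\ge1$, average (6) at $x$ over $b=x,\dots,x+\ell-1$. The windows $I_{b-1}$ are then exactly those containing $x-1$, which gives $A+m_j\ge\mathsf P(A+m_j)$. For $j=0$, (i) is $\mathsf Pm\le m$.

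For (ii), fewer than $2\ell$ windows meet $I$, and each contributes at most $\delta/\ell$.

For (iii), $m_{j-1}(s,x)>0$ implies $m_j(s,x)<R(s,x)$. So $D_b(s,x)<R(s,x)$ for some window $I_b$ containing $x$. By (5), $R(s,I_b)>\delta$. One half $I'$ of $I_b$ therefore has $R(s,I')>\delta/2$. At least $\ell/2$ windows contain $I'$, and all their points are at distance less than $2\ell$ from $x$. By (5), each contributes at least $\delta/(2\ell)$ to $m_j$. ∎

Next we need smooth upper and lower bounds for the step function $\chi(u)=\mathbf 1\{u\ge0\}$. A *level-$j$ cell* is a nonempty set of the form $[X]\cap(i2^j,(i+1)2^j]$ with $i$ an integer.

**Proposition 5.** *There are functions $\psi_j^\pm$ on $\mathbb R$, with $\psi_0^\pm=\chi$, such that:*

*(i) $\psi_{j+1}^-\le\psi_j^-\le\chi\le\psi_j^+\le\psi_{j+1}^+$;*

*(ii) $|\psi_j^\pm(u)-\chi(u)|\le7e^{-|u|/2^j}$;*

*(iii) for every $t$, on each level-$j$ cell, the function $x\mapsto\psi_j^\pm(t-x)$ is within $2^{-d}$ of a polynomial of degree less than $d$.*

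*Proof.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\psi(u)=\Phi(u+1)+\varphi(u+1)$. For $j\ge1$, define
$$
\psi_j^+(u)=\psi(u/2^j),\qquad\psi_j^-(u)=1-\psi(-u/2^j).
$$
We have $\psi'(u)=-u\varphi(u+1)$. Thus $\psi$ increases from $0$ on $(-\infty,0]$ and decreases to $1$ on $[0,\infty)$. Hence $\psi\ge\chi$ and $\psi(u/2)\ge\psi(u)$, which give (i).

The bounds $\Phi(z)\le e^{z+1/2}$ and $\varphi(z)\le0.4e^{1/2-|z|}$ give $\psi(u)\le7e^u$ for all $u$, and $\psi(u)-1\le e^{-u}$ for $u\ge0$. These imply (ii).

For a standard normal variable $N$, Fourier inversion gives $|\varphi^{(i)}|\le0.4\,\mathbb E|N|^i\le0.4\,i!$. Therefore $|\psi^{(d)}|\le d!$. On a level-$j$ cell, $x/2^j$ is within $1/2$ of its midpoint value, so Taylor's theorem gives (iii) for $j\ge1$. Level-0 cells are singletons. ∎

*Proof of Theorem 3.*

**Step 1: Each state occupies few cells.** Call a level-$j$ cell $C$ *occupied at $s$* if $m_j(s,C)>0$. Let $n_j(s)$ be the number of such cells.

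For $1\le j\le L$, choose one point of positive $m_{j-1}$-mass in each occupied level-$(j-1)$ cell. Any integer is at distance less than $2^{j+1}$ from at most nine chosen points. Summing Proposition 4(iii) over the chosen points gives
$$
n_{j-1}(s)\,\delta/4\le9\,m_j(s,[X]).
$$
Also $n_L(s)\le4d$. By (4),
$$
\sum_{j=0}^Ln_j(s)\le\frac{72\alpha}\delta+4d\le\frac{6484\,d}\varepsilon.\tag{7}
$$

**Step 2: Distribute the levels among the actions.** Define the mass inherited through action $a$ by
$$
\tilde m_j(s,a,1)=c(s,a)\mathbf 1\{j=0\},\qquad \tilde m_j(s,a,x)=P_am_j(\cdot,x-1)(s)\quad(2\le x\le X).
$$
Fix $(s,x)$ and average over $\pi(\cdot|s)$. The resulting measure on the levels $\{0,\dots,L\}$ has total mass $m(s,x)$. By Proposition 4(i), its upper tails are at most those of $(m_j(s,x))_j$.

The quantile coupling of these two measures gives a stochastic matrix $\Gamma_{s,x}$ that maps the first to the second, with $\Gamma_{s,x}(i,j)=0$ for $j<i$. Use identity rows at levels of zero mass. The matrix is Borel in $s$. Put
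$$
\hat m_j(s,a,x)=\sum_i\tilde m_i(s,a,x)\,\Gamma_{s,x}(i,j).
$$
For every action, $\hat m$ is obtained from $\tilde m$ by moving mass to equal or higher levels at the same $x$. The $\pi(\cdot|s)$-average of $\hat m_j(s,a,x)$ is $m_j(s,x)$.

**Step 3: Choose the policy.** For $s\in\mathbb S$, let $g(s,a)$ list:

- the moments $\sum_{x\in C}x^i\hat m_j(s,a,x)$, for $0\le i<d$ and every level-$j$ cell $C$ occupied at $s$, over all levels $j$;
- the total mass of $\hat m(s,a,\cdot)$ on the unoccupied cells of all levels.

Pad the list with zeros to a common length, and set $g=0$ outside $\mathbb S$. The pattern of occupied cells is a Borel function of $s$ with finitely many values, so $g$ is bounded and Borel. By (7), Proposition 1 gives a policy $\sigma$ with $V^\sigma\ge V^\pi$ and at most
$$
6484d^2/\varepsilon+2\le6500d^2/\varepsilon
$$
actions per state.

Let $\tilde m^\sigma,\hat m^\sigma$ be the averages under $\sigma(\cdot|s)$. Then $\hat m^\sigma_j(s,\cdot)$ vanishes on unoccupied cells. On each occupied cell, it has the same moments of orders $0,\dots,d-1$ as $m_j(s,\cdot)$.

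**Step 4: Compare failure probabilities.** For an array $\mu=(\mu_j(s,x))$, write
$$
F_t^\pm[\mu](s)=\sum_{j=0}^L\sum_{x=1}^X\mu_j(s,x)\,\psi_j^\pm(t-x).
$$
Abbreviate $F_t^\pm=F_t^\pm[(m_j)]$.

For $0\le t\le T$, replacing every $\psi_j^\pm$ by $\chi$ in $F_t^\pm$ gives $q_t^\pi$. At level $j\ge1$, split the integers on each side of $t$ into intervals of length $2^j$. Propositions 4(ii) and 5(ii) give
$$
|F_t^\pm-q_t^\pi|\le L\cdot2\delta\cdot7\cdot2\sum_{i\ge0}e^{-i}\le45L\delta\le\frac{\varepsilon\alpha}2.\tag{8}
$$
Moment matching, Proposition 5(iii) and (4) give
$$
|F_t^\pm[\hat m^\sigma]-F_t^\pm|\le4\alpha2^{-d}.\tag{9}
$$
Since mass only moves to equal or higher levels, Proposition 5(i) gives
$$
F_t^+[\tilde m^\sigma]\le F_t^+[\hat m^\sigma],\qquad F_t^-[\tilde m^\sigma]\ge F_t^-[\hat m^\sigma].\tag{10}
$$
For $0\le t<T$, the definition of $\tilde m$ gives the identity
$$
c_\sigma+P_\sigma F_t^\pm=F_{t+1}^\pm[\tilde m^\sigma]+\sum_{j=1}^L\psi_j^\pm(t-X)\,P_\sigma m_j(\cdot,X).\tag{11}
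$$
The level-0 term is absent from the last sum because $\chi(t-X)=0$. If $L\ge1$, then $(X-t)/2^L\ge d$. By Proposition 5(ii) and (4), the last sum has absolute value at most $14\alpha e^{-d}$.

Set $\zeta=18\alpha2^{-d}$, so that $\zeta\le\varepsilon\alpha/(2T)$. Combining (9), (10) and (11),
$$
c_\sigma+P_\sigma F_t^+\le F_{t+1}^++\zeta,\qquad c_\sigma+P_\sigma F_t^-\ge F_{t+1}^--\zeta .
$$
Proposition 5(i) also gives $F_0^-\le0\le F_0^+$. The operator $P_\sigma$ is positive and $P_\sigma1\le1$. Induction using (1) now yields
$$
F_t^--t\zeta\le q_t^\sigma\le F_t^++t\zeta\qquad(0\le t\le T).
$$
Together with (8), this proves (2). ∎

## E Proof of Theorem 4

*Proof of (a).* Write $\beta=1-\alpha$. Each state is updated at most $1+2T^2\ln(1/\beta)/\alpha$ times. This is polynomial in the input length, because $\ln(1/\beta)/\alpha\le2+2\ln(1/\beta)$. Each $u(s)$ is a power of $\kappa$ with polynomial bit length. The comparison in Step 2 can be made exactly by raising both sides to the power $T$.

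Suppose $\pi\in\Pi_\alpha$, and take $h$ from Proposition 2. We claim that $u\ge h$ throughout. This holds initially. If it holds just before an update at $s$, then
$$
\lambda h(s)\le P_\pi h(s)\le\max_aP_au(s)<\kappa\lambda u(s),
$$
so it also holds afterward. Hence the algorithm never reports infeasibility.

The output satisfies $P_\sigma u\ge\kappa\lambda u$. Therefore
$$
1-q_T^\sigma\ge P_\sigma^Tu\ge\kappa^T\beta h\ge\beta^2\Bigl(1-\frac\alpha{2T}\Bigr)\Bigl(1+\frac\alpha T\Bigr)\ge\beta^2.\qquad∎
$$

*Proof of (b).* It is NP-complete to decide whether a hypergraph with edges of size at most three has a two-coloring with no monochromatic edge [13, problem SP4, due to Lovász]. Given such a hypergraph, put $\rho=\eta^2/8$, $w=\rho/2$ and $n=2$.

The gadget has an inner state for each vertex $v$, and an idle inner state that takes exit $\infty$. At $v$ there are two actions:

- action 1 takes exit $1$ with probability $\rho$, and exit $\infty$ otherwise;
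- action 2 takes exit $2$ with certainty.

Each edge $e$ has a port of type 1 and a port of type 2. At either port, the action selects a vertex $v\in e$. The type-1 port moves to $v$ with certainty. The type-2 port moves to $v$ with probability $\rho$, and to the idle state otherwise. Apply Proposition 3. Its $T_0$ depends only on $\eta$.

Suppose there is a proper coloring with colors 1 and 2. Let each vertex play its color. Let each type-1 port select a vertex of color 2, and each type-2 port select a vertex of color 1. The firing probabilities are $0$ and $\rho^2=\eta^2w/4$, respectively. Proposition 3(a) gives a deterministic policy in $\Pi_\alpha$.

Suppose there is no proper coloring, and let $\sigma$ be any policy. In each copy, color every vertex by an action that it plays with probability at least $1/2$. Some edge is monochromatic, say of color $j$. Its type-$j$ port fires with probability at least $\rho/2=w$, however it selects its vertex. Proposition 3(b) gives $\mathsf{safe}(\sigma)<(1-\alpha)^2+\eta\alpha$. ∎

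## F Proof of Theorem 5

*Proof of (a).* Every $\pi\in\Pi_\alpha$ has $c_\pi(s)\le\alpha$ on $\mathbb S$. At a safe state, the action distributions satisfying this inequality form a simplex cut by one half-space. This polytope has $O(|\mathcal A|^2)$ vertices, each supported on at most two actions.

Form the unconstrained MDP whose actions at safe states are these vertices, keeping the original actions elsewhere. Linear programming finds, in polynomial time, a deterministic policy that is optimal from all states of this MDP. In the original model it is a flipping-based policy $\sigma$.

Every $\pi\in\Pi_\alpha$ is a randomized policy of the new MDP, so $V^\sigma\ge V_\alpha^\star$. Also $P_\sigma1\ge1-\alpha$, so $P_\sigma^T1\ge(1-\alpha)^T$. ∎

*Proof of (b).* We reduce from 3SAT. For every word $\omega$ of clauses with $0\le|\omega|<T$, create a *choice state* $(\omega,v)$ for each variable $v$, and a *literal state* $[\omega,\ell]$ for each literal $\ell$. Let $N$ be the number of choice states and put $\xi=\eta/(4TN)$. Add an initial state $s_0$, a safe sink and a single unsafe state. The last two are absorbing.

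- From $s_0$, move to $(\omega,v)$ with probability $\xi^{|\omega|}/Z$, where $Z$ is the normalizing constant.
- At $(\omega,v)$, choose to move to $[\omega,v]$ or to $[\omega,\neg v]$.
- At $[\omega,\ell]$, choose a mode, risky or cautious. If $\omega=\omega'C$, also choose a literal $\ell'$ of the clause $C$. The risky mode pays $\xi^{-|\omega|}$ and fails with probability $\alpha$. The cautious mode pays nothing and cannot fail. Absent failure, move to $[\omega',\ell']$, or to the sink if $\omega$ is empty.

All other rewards are zero. For fixed $T$ the model has polynomial size, and the policy that is always cautious is feasible. Put $\bar V=\gamma^2N/Z$.

Suppose the formula has a satisfying assignment. Let choice states select false literals. Let literal states be risky exactly when their literal is false, and let them always move to a true literal. From any state, at most one risky step is then taken. This policy lies in $\Pi_\alpha$ and has value $\bar V$ at $s_0$. Hence $V^\star_\alpha(s_0)\ge\bar V$.

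Suppose the formula is unsatisfiable and $V^\sigma(s_0)\ge\bar V$. Let $p_{\omega,v}$ be the probability that the literal state entered from $(\omega,v)$ plays the risky mode. Later rewards on that trajectory total at most $\sum_{j<|\omega|}\xi^{-j}\le2\xi\cdot\xi^{-|\omega|}$. Hence
$$
\frac{\gamma^2N}Z\le V^\sigma(s_0)\le\frac{\gamma^2}Z\sum_{\omega,v}(p_{\omega,v}+2\xi).
$$
It follows that every $p_{\omega,v}$ is at least $1-\zeta$, where $\zeta=2\xi N=\eta/(2T)$.

For each $(\omega,v)$, one of the two literal states is therefore risky with probability at least $1-\zeta$. Declare that literal false. This defines an assignment for each word $\omega$, and each of these assignments falsifies some clause.

Choose $C_1$ falsified by the assignment of the empty word, then $C_2$ falsified by the assignment of $C_1$, and so on up to $C_{T-1}$. Start at a false literal state of the word $C_1\cdots C_{T-1}$. Whatever successors the policy chooses, the first $T$ states of a surviving trajectory are false literal states. Each fails with probability at least $\alpha(1-\zeta)$. Thus
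$$
\mathsf{safe}(\sigma)\le(1-\alpha+\alpha\zeta)^T\le(1-\alpha)^T+T\zeta<(1-\alpha)^T+\eta .
$$

An algorithm with the guarantees in (b) would therefore return a policy of value at least $\bar V$ exactly when the formula is satisfiable. That value is computable in polynomial time by solving a linear system, so $\mathsf P=\mathsf{NP}$ would follow. ∎
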